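# Dimension-Free Zero-Shot Transfer by Repairing Approximate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many solved tasks a reinforcement learning (RL) agent needs for zero-shot transfer when it also has an approximate model. Consider a finite Markov decision process with $A$ actions, discount factor $\gamma$ and known bounded rewards. Suppose the model has Kullback–Leibler error at most $\kappa$ at every state-action pair. We project this model onto the Bellman equations of $n$ solved tasks, drawn independently from an arbitrary distribution, and then run $h$-step generalized policy improvement ($h$-GPI). For fixed $\gamma$ and $A$, $1\le\kappa\le n$, and sufficiently large $h$, the expected regret on a new task from that distribution is
$$\tilde O\big((\kappa/n)^{\alpha}\big),\qquad \alpha=\min\{1/2,\ \ln(1/\gamma)/\ln A\},$$
plus a term proportional to the largest error in the library's values. The bound depends on neither the number of states nor the number of reward features. A library selected with knowledge of the environment attains it on all tasks simultaneously. When the numbers of states and features are unrestricted, both rates are optimal up to logarithmic factors, even for agents given exact successor features. For low-rank or coverable dynamics, the rate improves to $\tilde O(n^{-1/2})$ with polynomial dependence on the effective horizon. Without repair, $h$-GPI can require a library exponential in the number of features, however $h$ is chosen.

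## 1 Introduction

Successor features (SFs) and generalized policy improvement (GPI) let an agent reuse a library of policies on tasks it has never trained on (Barreto et al., 2017). The main obstacle to scaling this approach is the size of the library. GPI's guarantee depends on the distance from the new task to the nearest solved one. With $d$ reward features, making that distance small can take exponentially many tasks. Finding smaller libraries has therefore become a central problem in the area (Alegre et al., 2022, 2025).

Alegre et al. (2023) gave the agent a second resource: an approximate model. Their method, $h$-GPI, plans for $h$ steps in the model and consults the library at the end. Their optimality bound is a sum of three terms: the distance to the nearest solved task, the error in the library's values, and the error in the model. Enlarging the library reduces the first term slowly and leaves the third unchanged. This raises a question: *can a small library and an inaccurate model together give near-optimal transfer, when neither does so alone?*

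We show that they can, and we identify the optimal rate. Each solved task supplies, through its Bellman equation, one linear measurement of every transition distribution. We make the smallest change to the model that agrees with these measurements, using the maximum-entropy correction of Rakhsha et al. (2024). Their analysis improves on the original model when the new value function is close to the span of the measured ones. Our main finding is that no such closeness is needed.

For finite environments with bounded rewards and uniformly bounded model and value errors, we prove the following.

- A library of random tasks gives a regret rate independent of the numbers of states and features (Theorem 1). A selected library gives that rate on every task at once (Theorem 2).
- Low-rank or coverable dynamics give the rate $\tilde O(n^{-1/2})$, with polynomial dependence on the effective horizon (Theorem 3).
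- When states and features are unrestricted, these rates have the optimal dependence on library size and model error, up to logarithms. No dimension-free rate exists if model error is bounded only in total variation (Theorem 4).
- Unrepaired $h$-GPI can need exponentially many policies, even with rank-two dynamics (Proposition 1).

## 2 Background

### 2.1 Reinforcement learning

We consider Markov decision processes (MDPs) with a finite state space $\mathcal S$, $A\ge2$ actions, initial distribution $\mu$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We write $x=(s,a)$ for a state-action pair, $X_t=(S_t,A_t)$ for the pair at time $t$, and $p_x=p(\cdot\mid s,a)$ for a *row* of the transition kernel. For a distribution $u$ and a function $f$ on $\mathcal S$, $u\cdot f$ is the expectation of $f$ under $u$.

A *task* $\mathbf w\in\mathcal W$ has a known reward function $r_{\mathbf w}(x)\in[-1,1]$ and optimal value functions $q^*_{\mathbf w}$ and $v^*_{\mathbf w}$. The regret of a policy $\pi$ is
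$$\mathrm{Reg}(\pi;\mathbf w)=\mu\cdot(v^*_{\mathbf w}-v^\pi_{\mathbf w}).$$
Policies may be randomized and history-dependent.

### 2.2 Successor features and GPI

In the SF framework, $r_{\mathbf w}(x)=\boldsymbol\phi(x)\cdot\mathbf w$ with $\boldsymbol\phi(x)\in\mathbb R^d$. The SFs of $\pi$ are $\boldsymbol\psi^\pi(x)=\mathbb E_\pi[\sum_t\gamma^t\boldsymbol\phi(X_t)\mid X_0=x]$, so that $q^\pi_{\mathbf w}=\boldsymbol\psi^\pi\cdot\mathbf w$. We place no restriction on $d$, so $\mathcal W$ can be any family of bounded rewards.

A *library* consists of tasks $\mathbf w_1,\dots,\mathbf w_n$, optimal policies $\pi_i$ for them, and SF estimates $\hat{\boldsymbol\psi}^{\pi_i}$. Put $\hat q_i=\hat{\boldsymbol\psi}^{\pi_i}\cdot\mathbf w_i$ and $\hat v_i(s)=\max_a\hat q_i(s,a)$. We assume throughout that
$$\|\hat q_i-q^*_{\mathbf w_i}\|_\infty\le\epsilon\quad\text{for all } i.\tag{1}$$
The errors may depend arbitrarily on the training tasks. GPI acts greedily with respect to $Q^{\rm GPI}_{\mathbf w}=\max_i\hat{\boldsymbol\psi}^{\pi_i}\cdot\mathbf w$. We clip this function to $[-H,H]$ and set it to zero for an empty library.

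### 2.3 Model-based RL

The agent has a kernel $\hat p$, fixed before the training tasks are drawn. We assume that, for some $\kappa>0$,
$$\mathrm{KL}(p_x\|\hat p_x)\le\kappa\quad\text{for all }x.\tag{2}$$
Thus $\kappa$ bounds the model's excess negative log-likelihood. It need not be small.

Given kernels $\bar p^0,\bar p^1,\dots$, define $(\mathcal T_tQ)(x)=r_{\mathbf w}(x)+\gamma\,\bar p^t_x\cdot\max_aQ(\cdot,a)$. At time $k$, the $h$-GPI policy is greedy with respect to
$$Q_k=\mathcal T_k\cdots\mathcal T_{k+h-1}Q^{\rm GPI}_{\mathbf w}.\tag{3}$$
When all the kernels coincide, this is the policy of Alegre et al. (2023).

Two structural parameters will give sharper results. For a sequence $P$ of kernels, one per time step, let
$$C_t(P)=\sum_x\sup_\pi\Pr\nolimits_{P,\pi}(X_t=x).$$
Every trajectory up to $X_t$ is at most $A^{t+1}$ times as likely under $\pi$ as under uniform actions, so $C_t(P)\le A^{t+1}$. The *coverability* of $p$ is $C(p)=\sup_tC_t(p,p,\dots)$ (Xie et al., 2023).

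The *pushforward coverability* is $L(p)=\sum_{s'}\max_xp_x(s')$ (see Mhammedi et al., 2024). It is at most the rank of $p$. Indeed, by Cramer's rule, every row is a combination of a maximum-volume basis of rows with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008).

## 3 Multi-step GPI with repaired models

> **Definition 1.** Let $\mathcal K_x$ be the set of distributions $u$ on $\mathcal S$ such that
> $$|r_{\mathbf w_i}(x)+\gamma\,u\cdot\hat v_i-\hat q_i(x)|\le2\epsilon\quad\text{for every library task }i.\tag{4}$$
> The *repaired model* has rows $\bar p_x=\arg\min_{u\in\mathcal K_x}\mathrm{KL}(u\|\hat p_x)$. A kernel $p'$ is *admissible* if $p'_x\in\mathcal K_x$ and $\mathrm{KL}(p'_x\|\hat p_x)\le\kappa$ for all $x$.

By (1) and (2), the true kernel is admissible. Hence $\bar p$ exists and is admissible too. Each of its rows solves a convex program that uses only the corresponding row of $\hat p$ and the library's rewards and values. A planner can therefore repair rows as it reaches them, without knowing $\kappa$ or the task distribution.

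To state our rates, let $\ell=\ln(4n+1)$ and
$$\alpha=\min\Big\{\frac12,\frac{\ln(1/\gamma)}{\ln A}\Big\},\qquad R(n,\kappa)=\sqrt{\min\{\kappa,1\}}\,\Big(\frac{\max\{\kappa,1\}}{n}\Big)^{\alpha}.$$
All proofs are in Appendix A.

**Theorem 1 (Random libraries).** *Assume (1), (2) and $n\ge\max\{\kappa,1\}$. Let the $n$ training tasks and the test task $\mathbf w$ be independent draws from any distribution $\mathcal D$. For every $h\ge0$, $h$-GPI with the repaired model satisfies*
$$\mathbb E\,\mathrm{Reg}(\pi^{h\text{-GPI}};\mathbf w)\le4H^2\gamma^h+8H^2\epsilon+c\,\ell^3R(n,\kappa),\tag{5}$$
*where $c$ depends only on $\gamma$ and $A$.*

> Bound (5) contains no distance between tasks. The model's error enters only through a term that vanishes as the library grows.

For $\kappa\ge1$, the rate depends on the two resources only through $\kappa/n$: halving the model's error is worth as much as doubling the library. If also $\gamma^2A\ge1$, the horizon $h=\lceil\log_A(n/\kappa)\rceil$ already attains the rate. An agent with no model can take $\hat p$ to be uniform, and the theorem then applies with $\kappa=\ln|\mathcal S|$.

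The proof treats each row as a regression problem whose examples are tasks. Two kinds of selection complicate this. The planner chooses which rows to visit after seeing the test task. The repaired model may also lead to exactly those rows on which the training sample was unrepresentative. A union bound over rows would cost $\ln|\mathcal S|$ and erase the model's advantage over the uniform kernel. We instead compare all relevant trajectories with those of the original model.

The library-construction literature asks for more than an average guarantee: one library should serve every task. The same rate is possible in this sense.

**Theorem 2 (Selected libraries).** *Assume (2) and $n\ge\max\{\kappa,1\}$, and suppose that solving any task yields an estimate satisfying (1). Let $T=\lceil\log_A(2n)\rceil$. There are at most $n$ tasks in $\mathcal W$, arranged in blocks $0,\dots,T-1$, with the following property. Let $\bar p^t$ be the model repaired using block $t$, and let $\bar p^t=\hat p$ for $t\ge T$. Then, for every $h\ge0$ and every $\mathbf w\in\mathcal W$, the policy (3) has regret at most the right-hand side of (5).*

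The selection repeatedly adds a task whose true value function exposes an error in the current model. It requires access to the environment, and we do not claim that such tasks can be found efficiently.

The exponent $\alpha$ is small when $\gamma$ is close to one. This is unavoidable in general, because different tasks can use exponentially many different parts of the environment. Bounded coverability removes the obstacle.

**Theorem 3 (Structured dynamics).** *Assume (1) and (2), draw tasks as in Theorem 1, and let $\Lambda=\ell^2+2H\ln A$.*

*(a) Suppose $L(p)\le L$, as holds when $p$ has rank at most $L$. Using the library, choose any admissible kernel $\bar p$ with $L(\bar p)\le L$. Then $h$-GPI with $\bar p$ has expected regret at most*
$$4H^2\gamma^h+8H^2\epsilon+14H^3\sqrt{AL\kappa\Lambda/n}.$$

*(b) Suppose $C(p)\le C$. An agent that knows $\mu,\epsilon,\kappa,C$ and sees $n-1$ additional unsolved tasks from $\mathcal D$ can achieve expected regret at most*
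$$8H\epsilon+14H^2\sqrt{C\kappa\Lambda/n}.$$

Given $\epsilon$, $\kappa$ and $L$, finding the kernel in (a) is a convex feasibility problem, and no low-rank factorization has to be known. The rule in (b) is explicit, but we do not know how to compute it efficiently.

## 4 Lower bounds

The upper bounds rely on only one scalar value function per library task. We now show that access to the full SFs cannot improve the worst-case rates. In this section, an *agent* is any randomized rule with unlimited computation. It receives $\hat p$, $\mu$, the features, the task distribution, the test task, and the library policies with their exact SFs. It may also adapt during the test episode.

**Theorem 4.** *Let $c_0=1/600$. Fix $\gamma$, $A$, $\kappa$ and $n\ge\max\{\kappa,1\}$. For every agent, the following hold.*

*(a) Some instance satisfying (2), with a library of $n$ random tasks, forces expected regret at least $c_0\gamma^2R(n,\kappa)$. If $\gamma^2A\ge1$, it has only $O(\kappa+\ln(An))$ features.*

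*(b) Suppose a deterministic selector that knows $p$ chooses at most $n$ tasks and arranges them in $T$ blocks, with the optimal policies supplied by the instance. Then some instance satisfying (2) has a task with regret at least $c_0\gamma^2R(n,\kappa)/\sqrt\ell$.*

*(c) Let $A=2$, $L\ge4$, $\gamma^{\log_2L}\ge1/2$ and $n\ge L\max\{\kappa,1\}$. Some instance satisfying (2), with rank at most $L$, coverability at most $2L$ and a random library, forces expected regret at least $c_0\sqrt{L\kappa/n}$.*

*(d) Replace (2) by $\|p_x-\hat p_x\|_1\le\epsilon_p$ for all $x$, where $0<\epsilon_p\le2$. For every $n$, some instance with a random library forces expected regret at least $c_0\gamma\epsilon_p$.*

> For fixed $\gamma$ and $A$, exact library values, and unrestricted numbers of states and features, the minimax regret is $R(n,\kappa)$ up to logarithmic factors. This holds for random libraries on average and for selected libraries on the worst task.

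Part (d) shows that the measure of model error matters. Under the total-variation assumption of Alegre et al. (2023), no agent has a dimension-free rate. Taking $\epsilon_p=2$ shows that the library alone gives no such rate either.

Finally, the repair step cannot be replaced by a better choice of horizon or library.

**Proposition 1.** *For every $d\ge1$ and $\kappa>0$, there is a two-action, rank-two MDP with $d+1$ features, a model satisfying (2), and a task distribution with the following property. Fix any $n$ policies with exact SFs. With probability at least $1-ne^{-d/8}$ over the test task, $h$-GPI with the unrepaired model has regret $\gamma(1-e^{-\kappa})/2$ for all $h\ge0$ simultaneously.*

## 5 Discussion and related work

**GPI and SFs.** The bounds of Barreto et al. (2017) and Alegre et al. (2023) scale with the distance to the nearest training task. Convex coverage sets (Alegre et al., 2022) give optimality on all linear tasks, but can be exponentially large. The option keyboard basis (Alegre et al., 2025) uses fewer base policies and additionally trains a task-conditioned meta-policy in the environment. Theorem 2 bounds the library size independently of $d$, at the price of approximate optimality and test-time planning. For a fixed small $d$, bounds based on task distance can decay faster than ours.

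**Value-aware models.** Fitting a model to preserve expectations of value functions is the idea behind value-aware learning (Farahmand et al., 2017) and value equivalence (Grimm et al., 2020). The closest work is Rakhsha et al. (2024). Definition 1 is their maximum-entropy correction, with interval constraints and with the library's values as basis functions. Their bound multiplies the model's error by the distance from the target value function to the span of the basis. That distance need not decrease with $n$. In our lower-bound family with a single leaf, it is at least $1/16$ in sup norm for every unseen task. Our contribution is generalization across tasks without a span condition, together with matching lower bounds.

**Recovering models from values.** Nangue Tasse et al. (2022) and Adamczyk (2025) infer dynamics from value functions. Letcher et al. (2026) give conditions under which goal-conditioned values identify the dynamics, and demonstrate transfer using the extracted model. Our guarantees do not require identification. They allow the repaired model to remain far from the true one.

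**Planning and learning theory.** The exponent $\alpha$ also governs open-loop planning with a budget of simulator calls (Bubeck and Munos, 2010). Here the budget counts solved tasks, and the benchmark is the optimal closed-loop policy. Our proofs borrow entropy-based covers (Zhang, 2002), the double-sample argument (Vapnik and Chervonenkis, 1971), PAC-Bayesian change of measure (McAllester, 1999), and Bellman-residual telescoping (see Xie and Jiang, 2020). The selection in Theorem 2 follows the potential argument used in private multiplicative weights (Hardt and Rothblum, 2010).

## 6 Conclusions

A policy library contains measurements of the environment as well as reusable behaviors. Using these measurements to repair a model with bounded Kullback–Leibler error removes the number of reward features from the required library size. The resulting regret rate is minimax optimal up to logarithmic factors for fixed $\gamma$ and $A$, when states and features are unrestricted.

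**Limitations and future work.** Our results concern library size and do not reduce the cost of planning. Like the original $h$-GPI bounds, they assume error bounds at every state-action pair. Condition (2) also requires the model to assign positive probability to every possible transition. We have not optimized the logarithms or the powers of $H$, and we report no experiments. An efficient rule under coverability alone remains open.

# Appendix

## A Proofs of theoretical results

We use four standard facts about distributions on a finite set.

- **Pinsker:** $\|u-g\|_1^2\le2\,\mathrm{KL}(u\|g)$.
- **Hoeffding's lemma:** $\ln(g\cdot e^{\beta f})\le\beta\,g\cdot f+\beta^2/2$ when $\|f\|_\infty\le1$.
- **Change of measure:** $\rho\cdot F\le\mathrm{KL}(\rho\|\nu)+\ln(\nu\cdot e^F)$.
- **Pythagorean inequality** (Csiszár, 1975): if $\bar u$ minimizes $\mathrm{KL}(\cdot\|g)$ over a closed convex set containing $u$, and $\mathrm{KL}(u\|g)<\infty$, then $\mathrm{KL}(u\|g)\ge\mathrm{KL}(u\|\bar u)+\mathrm{KL}(\bar u\|g)$.

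Define
$$f_{\mathbf w}=\gamma v^*_{\mathbf w}/H,\qquad \tau=4\epsilon/H,\qquad e_{\mathbf w}(x,u)=\big(|(u-p_x)\cdot f_{\mathbf w}|-\tau\big)_+.$$
Then $\|f_{\mathbf w}\|_\infty\le1$ and
$$\gamma|(u-p_x)\cdot v^*_{\mathbf w}|\le4\epsilon+He_{\mathbf w}(x,u).\tag{6}$$
Replacing the estimates in (4) by true values changes its left-hand side by at most $2\epsilon$. By the Bellman equation, the result is $\gamma|(u-p_x)\cdot v^*_{\mathbf w_i}|$. Therefore
$$u\in\mathcal K_x\ \Longrightarrow\ e_{\mathbf w_i}(x,u)=0\text{ for every library task }i.\tag{7}$$
Let $\mathcal B_x=\{u:\mathrm{KL}(u\|\hat p_x)\le\kappa\}$. For every task and every $u\in\mathcal B_x$, Pinsker's inequality and the triangle inequality give
$$e_{\mathbf w}(x,u)\le\|u-p_x\|_1\le B:=\min\{2,\sqrt{8\kappa}\}.\tag{8}$$

### A.1 Generalization across tasks

**Lemma 1.** *Fix $x$, a scale $\beta>0$, and $2n$ functions $\mathcal S\to[-1,1]$. There is a set $\mathcal N$ of distributions with $\ln|\mathcal N|\le2\kappa\ell/\beta^2$ such that each $u\in\mathcal B_x$ has some $g\in\mathcal N$ with $|(u-g)\cdot f|\le\beta$ for all $2n$ functions $f$.*

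*Proof.* Start at $g=\hat p_x$. While one of the functions or its negative, say $f$, has $(u-g)\cdot f>\beta$, replace $g$ by $g'\propto ge^{\beta f}$. By Hoeffding's lemma,
$$\mathrm{KL}(u\|g')-\mathrm{KL}(u\|g)=-\beta\,u\cdot f+\ln(g\cdot e^{\beta f})<-\beta^2/2.$$
The process therefore stops within $2\kappa/\beta^2$ steps. Its output is determined by the sequence of signed functions used, and there are at most $(4n+1)^{2\kappa/\beta^2}$ such sequences. ∎

The next lemma is the main step. Its conclusion holds simultaneously for all kernels and policies, so these may be chosen after seeing the tasks. Let $\Lambda_t=\ell^2+(t+1)\ln A$.

**Lemma 2.** *Let the training tasks $\mathbf w_1,\dots,\mathbf w_n$ and test tasks $\mathbf w'_1,\dots,\mathbf w'_n$ be independent draws from $\mathcal D$. For each $t\ge0$, there is a function $Y_t\ge0$ of these tasks, with $\mathbb EY_t\le44\kappa\Lambda_t$, such that the following always holds. For every admissible kernel $p'$, every sequence $P$ of kernels with rows in the sets $\mathcal B_x$, and all policies $\sigma_1,\dots,\sigma_n$,*
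$$\frac1n\sum_{j=1}^n\mathbb E_{P,\sigma_j}\big[e_{\mathbf w'_j}(X_t,p'_{X_t})\big]\le\sqrt{C_t(P)\,Y_t/n}.\tag{9}$$

*Proof.* **Step 1: one row at one scale.** Let $\mathcal V_x$ consist of those $u\in\mathcal B_x$ with $e_{\mathbf w_i}(x,u)=0$ for all $i$. By (7), it contains row $x$ of every admissible kernel. For $b>0$, define
$$K_b(x)=\max_{u\in\mathcal V_x}\#\{j:e_{\mathbf w'_j}(x,u)>b\}.$$
Generate the tasks by drawing $n$ pairs and letting a fair coin choose the training member of each pair. Condition on the pairs. Apply Lemma 1 to their functions $f_{\mathbf w}$ with $\beta=b/2$. The resulting set $\mathcal N$ does not depend on the coins.

For $g\in\mathcal N$, call a task *bad* if $|(g-p_x)\cdot f_{\mathbf w}|>\tau+b/2$. Let $k_g$ be the number of bad tasks if none of them is a training task, and let $k_g=0$ otherwise. If there are $k$ bad tasks, the probability that none is a training task is at most $2^{-k}$. Hence $\mathbb E\,2^{k_g}\le2$.

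Suppose $g$ approximates some $u\in\mathcal V_x$. Then no training task is bad for $g$, and every test task with $e_{\mathbf w'_j}(x,u)>b$ is bad. Thus $K_b(x)\le\max_gk_g$, which gives
$$\mathbb E\,2^{K_b(x)}\le2\exp(8\kappa\ell/b^2).\tag{10}$$

**Step 2: all scales.** Let $J=\lceil\log_4n\rceil$ and $b_l=B2^{-l}$. Every $e\in[0,B]$ satisfies $e^2\le b_J^2+4\sum_{l=1}^Jb_l^2\mathbf 1\{e>b_l\}$. Since $nb_J^2\le B^2$,
$$Z(x):=\sup_{u\in\mathcal V_x}\sum_je_{\mathbf w'_j}(x,u)^2\le B^2+4\sum_{l=1}^Jb_l^2K_{b_l}(x).$$

**Step 3: data-dependent distributions over rows.** Let $\nu_t$ be the law of $X_t$ under $\hat p$ and uniform actions. It does not depend on the tasks. Put $D_t=t\kappa+(t+1)\ln A$ and
$$Y_t=B^2+\frac4{\ln2}\sum_{l=1}^Jb_l^2\Big(D_t+\ln\sum_x\nu_t(x)2^{K_{b_l}(x)}\Big).$$
Change of measure, applied at each scale, shows that
$$\mathrm{KL}(\rho\|\nu_t)\le D_t\ \Longrightarrow\ \sum_x\rho(x)Z(x)\le Y_t.\tag{11}$$
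Now use Jensen's inequality, (10), $\sum_lb_l^2\le B^2/3$ and $J\le\ell/\ln4$ to obtain
$$\mathbb EY_t\le B^2(3+2D_t)+34\kappa\ell^2.$$
Since $B^2=\min\{4,8\kappa\}$, the first term is at most
$$24\kappa+8t\kappa+16\kappa(t+1)\ln A\le10\kappa\ell^2+28\kappa(t+1)\ln A.$$
Hence $\mathbb EY_t\le44\kappa\Lambda_t$.

**Step 4: task-dependent policies.** Let $d_j$ be the law of $X_t$ under $(P,\sigma_j)$, and let $\rho=\frac1n\sum_jd_j$. Compare the trajectory law with that of $\hat p$ under uniform actions. Each of the $t$ transitions contributes at most $\kappa$ to the divergence, and each of the $t+1$ actions contributes at most $\ln A$. The chain rule, data processing and convexity give $\mathrm{KL}(\rho\|\nu_t)\le D_t$.

Write $e_j(x)=e_{\mathbf w'_j}(x,p'_x)$. By Cauchy–Schwarz on the support of $\rho$,
$$\frac1n\sum_{j,x}d_j(x)e_j(x)\le\Big(\sum_x\frac{\frac1n\sum_jd_j(x)^2}{\rho(x)}\Big)^{1/2}\Big(\frac1n\sum_x\rho(x)Z(x)\Big)^{1/2}.$$
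The first sum on the right is at most $\sum_x\max_jd_j(x)\le C_t(P)$. Applying (11) to the second proves (9). ∎

### A.2 From prediction errors to regret

Given kernels $\bar p^0,\bar p^1,\dots$, let $P^{(k)}$ be the sequence that uses $p$ at times $t<k$ and $\bar p^t$ at times $t\ge k$.

**Lemma 3.** *For every task $\mathbf w$, there are policies $\sigma^{(0)},\sigma^{(1)},\dots$ such that the policy (3) has regret at most*
$$4H^2\gamma^h+8H^2\epsilon+2H\sum_{t\ge0}\gamma^t\sum_{k=0}^t\mathbb E_{P^{(k)},\sigma^{(k)}}\big[e_{\mathbf w}(X_t,\bar p^t_{X_t})\big].\tag{12}$$

*Proof.* Drop the task subscript and let $\delta_t(x)=\gamma|(\bar p^t_x-p_x)\cdot v^*|$. For any $Q$,
$$|\mathcal T_tQ-q^*|(x)\le\delta_t(x)+\gamma\,\bar p^t_x\cdot\max_a|Q-q^*|(\cdot,a).$$
Apply this $h$ times and use $\|Q^{\rm GPI}-q^*\|_\infty\le2H$. We obtain
$$\max_a|Q_k-q^*|(s,a)\le2H\gamma^h+W_k(s),$$
where $W_k(s)$ is the largest expected value of $\sum_{t=k}^{k+h-1}\gamma^{t-k}\delta_t(X_t)$ from $S_k=s$ under the kernels $\bar p^t$. By backward induction, one Markov policy attains $W_k$ at all states.

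The $h$-GPI policy $\pi$ is greedy for $Q_k$, so $v^*(S_k)-q^*(X_k)\le4H\gamma^h+2W_k(S_k)$. Telescoping the Bellman equation gives
$$\mathrm{Reg}(\pi)=\sum_k\gamma^k\,\mathbb E_{p,\pi}[v^*(S_k)-q^*(X_k)]\le4H^2\gamma^h+2\sum_k\gamma^k\,\mathbb E_{p,\pi}W_k(S_k).$$
Let $\sigma^{(k)}$ follow $\pi$ before time $k$, then follow the policy attaining $W_k$, and act arbitrarily afterwards. Since $\delta_t\ge0$,
$$\gamma^k\,\mathbb E_{p,\pi}W_k(S_k)\le\sum_{t\ge k}\gamma^t\,\mathbb E_{P^{(k)},\sigma^{(k)}}\delta_t(X_t).$$
Sum over $k$, apply (6), and use $\sum_t(t+1)\gamma^t=H^2$. ∎

### A.3 Upper bounds

**Proof of Theorem 1.** The library is independent of the test task. The expected regret therefore equals the expected average regret over $n$ independent test tasks. Apply Lemma 3 to each of them, with $\bar p^t=\bar p$. The sequences $P^{(k)}$ are the same for all test tasks and have rows in $\mathcal B_x$.

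Apply Lemma 2 for each pair $(t,k)$, with $C_t(P^{(k)})\le A^{t+1}$. By (8) and Jensen's inequality, the last term of (12) has expectation at most
$$\mathcal E=2H\sum_{t\ge0}(t+1)\gamma^t\min\Big\{B,\sqrt{44A^{t+1}\kappa\Lambda_t/n}\Big\}.\tag{13}$$

To bound this sum, put $\kappa_-=\min\{\kappa,1\}$, $N=n/\max\{\kappa,1\}$ and $t_0=\log_AN$. The minimum in (13) is at most
$$\sqrt{44A\Lambda_t\kappa_-}\,\min\{1,\sqrt{A^t/N}\}.$$
On $[0,t_0]$, the function $\gamma^t\sqrt{A^t/N}$ is monotone, so it is at most $\max\{N^{-1/2},\gamma^{t_0}\}=N^{-\alpha}$. For $t>t_0$, we have $\gamma^t\le N^{-\alpha}\gamma^{t-t_0}$. Finally, $t_0=O(\ell)$ and $(t+1)\sqrt{\Lambda_t}=O((\ell+t)^2)$. Summing gives
$$\mathcal E\le c\,\ell^3\sqrt{\kappa_-}\,N^{-\alpha}=c\,\ell^3R(n,\kappa),$$
with $c$ depending only on $\gamma$ and $A$. ∎

**Proof of Theorem 2.** Build the blocks in order. At stage $t<T$, let $\rho_t$ be the average, over $k=0,\dots,t$, of the law of $X_t$ under $P^{(k)}$ and uniform actions. This distribution involves only $p$ and the earlier blocks.

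Start with an empty block, whose repaired model is $\bar p=\hat p$. As long as some task satisfies
$$\sum_x\rho_t(x)\,e_{\mathbf w}(x,\bar p_x)^2>2\kappa T/n,\tag{14}$$
add it to the block and recompute the repaired model.

Let $\bar p'$ be the model after one addition. By (7), $e_{\mathbf w}(x,\bar p'_x)=0$, so $\|\bar p'_x-\bar p_x\|_1\ge e_{\mathbf w}(x,\bar p_x)$. The new row satisfies all the old constraints. The Pythagorean and Pinsker inequalities therefore give
$$\mathrm{KL}(\bar p'_x\|\hat p_x)\ge\mathrm{KL}(\bar p_x\|\hat p_x)+\tfrac12e_{\mathbf w}(x,\bar p_x)^2.$$
Each addition raises $\sum_x\rho_t(x)\mathrm{KL}(\bar p_x\|\hat p_x)$ by more than $\kappa T/n$, and this quantity never exceeds $\kappa$. The stage thus ends with fewer than $n/T$ tasks. Its final model $\bar p^t$ satisfies (14) for no task.

Now fix any $\mathbf w$ and apply Lemma 3. The average over $k\le t$ of the laws of $X_t$ in (12) is at most $A^{t+1}\rho_t$ pointwise. For $t<T$, Jensen's inequality and (8) bound the inner sum in (12) by
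$$(t+1)\min\Big\{B,\sqrt{2A^{t+1}\kappa T/n}\Big\}.$$
For $t\ge T$, we have $A^{t+1}\ge4n$, so this minimum equals $B$ and the same bound follows from (8). Since $2T\le44\Lambda_t$, the last term of (12) is at most $\mathcal E$. ∎

**Proof of Theorem 3.** *(a)* A suitable $\bar p$ exists because $p$ is one. Under $P^{(k)}$ and any policy, the probability of $S_t=s$ for $t\ge1$ is at most the largest entry in column $s$ of the preceding kernel. Hence $C_t(P^{(k)})\le AL$. This also holds at $t=0$, since $L\ge1$.

Repeating the proof of Theorem 1 replaces (13) by
$$2H\sum_t(t+1)\gamma^t\sqrt{44AL\kappa\Lambda_t/n}.$$
The weights $(t+1)\gamma^t$ sum to $H^2$, and the weighted mean of $t+1$ is $(1+\gamma)H\le2H$. Jensen's inequality and $2\sqrt{44}\le14$ finish the proof.

*(b)* Insert the test task at a uniformly random position among the unsolved tasks, obtaining $\mathbf w'_1,\dots,\mathbf w'_n$. Let $\mathcal F$ be the set of admissible kernels with coverability at most $C$. Write $\mathrm{Reg}_{p'}$ for regret under the kernel $p'$. Without using the insertion position, choose deterministic stationary policies $\hat\pi_1,\dots,\hat\pi_n$ minimizing
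$$\sup_{p'\in\mathcal F}\ \frac1n\sum_j\mathrm{Reg}_{p'}(\hat\pi_j;\mathbf w'_j).\tag{15}$$
Execute the policy assigned to the test task. The insertion position is independent of the list, and $p\in\mathcal F$. The expected regret is therefore at most the expected minimum of (15).

We bound this minimum by substituting the policies $\pi^*_{\mathbf w'_j}$ that are optimal under the true kernel. For any task $\mathbf w$, kernel $p'$ and policy $\sigma$, telescoping shows that the return of $\sigma$ under $p'$ is
$$\mu\cdot v^*_{\mathbf w}+\sum_t\gamma^t\,\mathbb E_{p',\sigma}\Big[q^*_{\mathbf w}(X_t)-v^*_{\mathbf w}(S_t)+\gamma(p'_{X_t}-p_{X_t})\cdot v^*_{\mathbf w}\Big].$$
The difference $q^*_{\mathbf w}(X_t)-v^*_{\mathbf w}(S_t)$ is always nonpositive, and it vanishes when $\sigma=\pi^*_{\mathbf w}$. Let $\sigma'$ be optimal under $p'$. By (6),
$$\mathrm{Reg}_{p'}(\pi^*_{\mathbf w};\mathbf w)\le8H\epsilon+H\sum_t\gamma^t\big(\mathbb E_{p',\sigma'}+\mathbb E_{p',\pi^*_{\mathbf w}}\big)\big[e_{\mathbf w}(X_t,p'_{X_t})\big].$$
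Average over the list and apply Lemma 2 twice, with $P=(p',p',\dots)$. Uniformly over $p'\in\mathcal F$, the average is at most $8H\epsilon+2H\sum_t\gamma^t\sqrt{CY_t/n}$. The weights $\gamma^t$ sum to $H$, and the weighted mean of $t+1$ is $H$. Taking expectations and applying Jensen's inequality proves the claim. ∎

### A.4 Lower bounds

**Proof of Theorem 4.** All four parts use one construction. Its parameters are integers $t\ge0$ and $m\ge1$, and numbers $\Delta,\eta\in(0,1]$. Let $M=A^t$. Instances are indexed by hidden signs $\theta\in\{\pm1\}^{M\times m}$.

**Dynamics.** The initial state is the root of a deterministic $A$-ary tree of depth $t$, with leaves $j\in[M]$. From the leaves onwards there are two distinct actions, $\pm1$, and any other action duplicates $+1$.

Action $a$ at leaf $j$ leads to an outcome state $(j,y,z)$, where $y\in\{0,1\}^m$ and $z\in\{\pm1\}^m$. The vector $z$ is uniform and independent of $y$. With probability $\eta$, the bits $y_k$ are independent with means $(1+a\Delta\theta_{jk})/2$. Otherwise $y$ is uniform. Every outcome state leads to an absorbing state.

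The model makes $(y,z)$ uniform and is correct elsewhere. It does not depend on $\theta$. A bit with mean $(1\pm\Delta)/2$ has divergence at most $\Delta^2$ from a fair bit. By additivity and convexity,
$$\mathrm{KL}(p_x\|\hat p_x)\le m\Delta^2,\qquad\|p_x-\hat p_x\|_1\le2\eta.$$
The true kernel has at most $4M$ distinct rows, so its rank is at most $4M$.

**Tasks.** Let $d_0=\lceil16\ln(2M)\rceil$. Choose $\mathbf c_1,\dots,\mathbf c_M\in\{\pm1\}^{d_0}$ with pairwise inner products at most $d_0/2$. Random vectors work with positive probability, since each pair fails with probability at most $e^{-d_0/8}$.

All features vanish except for action $+1$ at outcome states, where
$$\boldsymbol\phi((j',y,z),+1)=(\mathbf c_{j'},\,1,\,y_1z_1,\dots,y_mz_m).$$
Let $\mathcal D$ be uniform on the $Mm$ tasks $\mathbf w_{jk}=(\mathbf c_j/(4d_0),\,-1/4,\,\mathbf e_k/8)$, where $\mathbf e_k$ is a standard basis vector. Under task $(j,k)$, action $+1$ at $(j',y,z)$ pays $y_kz_k/8$ if $j'=j$, and pays at most zero otherwise. All rewards lie in $[-1,1]$.

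**What the library reveals.** For task $(j,k)$, supply the following optimal policy. It moves to leaf $j$ and plays $\theta_{jk}$. At outcome state $(j',y,z)$, it plays $+1$ exactly when $j'=j$ and $z_k=1$. At all remaining states it plays a fixed action.

Its SFs at outcome states do not depend on $\theta$, and its SFs at leaves other than $j$ vanish. At leaf $j$, the first $d_0+1$ coordinates equal $\gamma(\mathbf c_j,1)/2$. Among the last $m$ coordinates, those with $k'\ne k$ vanish because $z_{k'}$ is an independent fair sign. Coordinate $k$ depends on $\theta$ only through $\theta_{jk}$. The SFs in the tree are determined by those at the leaves. Thus the entire library entry depends on $\theta$ only through $\theta_{jk}$.

**Regret.** On task $(j,k)$, reaching leaf $j$ and playing $a$ yields at best $\gamma^{t+1}(1+a\eta\Delta\theta_{jk})/32$. Other leaves yield at most zero. Unless the agent reaches $j$ and plays $\theta_{jk}$, it therefore loses at least $\gamma^{t+1}\eta\Delta/16$. It must make this choice before observing any random transition.

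Draw $\theta$ uniformly and suppose $Mm\ge2n$. With probability at least $1/2$, the test task is absent from the library. On this event, $\theta_{jk}$ is independent of the agent's information, so the agent errs with probability at least $1/2$. Some fixed $\theta$ therefore gives
$$\mathbb E\,\mathrm{Reg}\ge\gamma^{t+1}\eta\Delta/64.\tag{16}$$

For parts (a) and (c), take $\eta=1$, $m=\lceil2n/M\rceil$ and $\Delta=\min\{1,\sqrt{\kappa/m}\}$. Then (2) holds.

*(a)* If $\gamma^2A<1$, take $t=0$. Then $\Delta=\sqrt{\kappa/(2n)}=R(n,\kappa)/\sqrt2$.

Otherwise take $t=\lceil\log_AN\rceil$, where $N=n/\max\{\kappa,1\}$. Then
$$m\le3\max\{\kappa,1\},\qquad\Delta\ge\sqrt{\min\{\kappa,1\}/3},\qquad\gamma^t\ge\gamma N^{-\alpha}.$$
The number of features is $d_0+1+m=O(\kappa+\ln(An))$. In both cases, (16) is at least $\gamma^2R(n,\kappa)/120$.

*(b)* Use the family from (a) with $n'=\lceil3n\ell\rceil\le4n\ell$ in place of $n$. It has $K=Mm\ge6n\ell$ tasks. A library entry is determined by its task, one hidden sign and its block. There are therefore at most $(2KT+1)^n$ ordered libraries.

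This number is less than $2^K$. To see this, note that $K/\ln(2KT+1)$ increases with $K$ and that $T\le2\ell$. At $K=6n\ell$,
$$n\ln(2KT+1)\le n\big(\ell+\ln(6\ell^2)\big)\le3n\ell<K\ln2.$$
Two distinct sign arrays thus produce the same library. Choose a task on which they differ. For one of the arrays, the agent errs on this task with probability at least $1/2$. Its regret is at least the right-hand side of (16), and hence at least
$$\gamma^2R(n',\kappa)/120\ge\gamma^2R(n,\kappa)/(240\sqrt\ell).$$

*(c)* Choose $M=2^t\in(L/8,L/4]$. The rank is at most $L$, so the coverability is at most $2L$, as in the proof of Theorem 3(a). We have $\gamma^{t+1}\ge1/2$ and $m\le17n/L$. Hence (16) is at least $\sqrt{L\kappa/(17n)}/128\ge c_0\sqrt{L\kappa/n}$.

*(d)* Take $t=0$, $m=2n$, $\Delta=1$ and $\eta=\epsilon_p/2$. Then (16) gives $\gamma\epsilon_p/128$. ∎

**Proof of Proposition 1.** Let $\eta=1-e^{-\kappa}$. The states are an initial state $s_0$, states $1,\dots,d$, and an absorbing state with zero reward. A task is a uniformly random vector in $\{\pm1\}^d$, with an additional coordinate fixed to one.

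At $s_0$, action $+1$ pays zero and leads to a uniform state in $[d]$. Action $-1$ pays $\gamma(1-\eta/2)$ through the additional feature and leads to absorption. At state $k$, action $a$ pays $aw_k$ and leads to absorption. The kernel has rank two, and the optimal value is $\gamma$.

The model differs only at $(s_0,+1)$, where it leads to absorption with probability $\eta$ and is otherwise uniform on $[d]$. Its divergence there is $-\ln(1-\eta)=\kappa$.

For $h\ge1$, $h$-GPI values action $+1$ at $s_0$ at no more than $\gamma(1-\eta)$, so it chooses $-1$. For $h=0$, a library policy $\pi_i$ values that action at $\frac\gamma d\sum_kw_k\,\mathbb E_{a\sim\pi_i(k)}[a]$. By Hoeffding's inequality and a union bound, all $n$ of these values are at most $\gamma/2$ with probability at least $1-ne^{-d/8}$. On that event GPI also chooses $-1$, because $1-\eta/2>1/2$. The regret is then $\gamma\eta/2$ for every $h$. ∎
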